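# A Duality-Free Proof for Wasserstein Distributionally Robust Estimation under Martingale Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the worst-case mean-squared error of a linear state estimator when an adversary perturbs the observation noise, subject to a Wasserstein budget and a martingale constraint. Lotidis, Bambos, Blanchet and Li (2023) proved that a worst-case perturbation is an explicit linear function of the current noise. Their proof builds an infinite-dimensional dual problem and verifies a guessed primal-dual pair. We give a short primal proof under the same assumptions. The Cauchy–Schwarz inequality bounds the error by a quadratic function on a Euclidean ball, and the first-order condition at a maximum of that function yields the worst-case perturbation. The argument also shows that the worst case is unique, and strong duality follows as a corollary.

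## 1 INTRODUCTION

We give an elementary proof of the main theorem of Lotidis et al. (2023) on distributionally robust optimization (DRO) for linear state estimation. In their model, an adversary perturbs the observation noise over a finite horizon. It has a single quadratic transport budget, and its perturbations must be martingale differences. Their Theorem 1 identifies a best response to every nonzero linear estimator. Their algorithm and their result on Gaussian worst cases both rest on this theorem.

Wasserstein-robust filtering has been studied with one budget per time step (Shafieezadeh-Abadeh et al., 2018) and with one budget for the whole horizon (Kargin et al., 2024; Acciaio et al., 2026). The usual tools for worst-case quadratic losses are duality and the covariance bound of Gelbrich (1990); see Kuhn et al. (2019). These works treat other uncertainty regions. In the present one, the process noise cannot be moved, but the perturbation may depend on it. The only earlier proof of the theorem that we know of is the original one.

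Our approach is to ask only how much the adversary spends along each eigenvector of the loss. Once these amounts are fixed, Cauchy–Schwarz determines the best way to spend them. What remains is a maximization over a compact ball, where a solution exists automatically and a necessary condition is enough to describe it.

The ingredients have precedents. The orthogonality step in Lemma 1 is due to Lotidis et al. (2023), and we prove it again. Li et al. (2022, Proposition 3.2) solve a static DRO problem directly with Hölder's inequality, under a different martingale constraint that makes the linear term vanish. Chen et al. (2026) reduce worst-case expectations to an allocation of the budget among data points. Optimizing a quadratic over a ball is the classical trust-region subproblem (Forsythe and Golub, 1965; Moré and Sorensen, 1983), and we borrow the use of signs in an eigenbasis from that literature (Ben-Tal and Teboulle, 1996; Beck and Vaisbourd, 2018). No result from these papers is assumed below.

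This paper makes three contributions:

1. We prove the theorem at full strength without a dual problem, a guessed solution, or an analysis of the equation for the multiplier.
2. We show that the worst case is unique. This rules out the non-Gaussian worst cases left open in Remark 9 of Lotidis et al. (2023).
3. We recover their strong duality result from the primal solution.

**Paper Organization.** Section 2 sets up the model. Section 3 contains the complete proof of the theorem, followed by its consequences. Section 4 compares the proof with the original. Appendix A proves two corollaries, neither of which is used for the theorem.

**Notation.** The Euclidean norm is $\|\cdot\|$. For a real random variable $u$, we write $\|u\|_{L^2}=(\mathbb E[u^2])^{1/2}$. A process written without its time index is the column vector obtained by stacking its values.

## 2 PRELIMINARIES

This section recalls the setting of Lotidis et al. (2023) and writes it in matrix form.

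### 2.1 Nominal Dynamics

Let $X_0=0$ and, for $n=1,\dots,T$,
$$
X_n=D_nX_{n-1}+\eta_n,\qquad Y_n=B_nX_n+\varepsilon_n ,
$$
where $D_n\in\mathbb R^{m\times m}$ and $B_n\in\mathbb R^{d\times m}$ are deterministic. Under the nominal law $\mathbb P_0$, the vectors $\eta_1,\dots,\eta_T,\varepsilon_1,\dots,\varepsilon_T$ are independent, centered and square-integrable, and the covariance matrix of $(X,Y)$ has full rank.

In stacked form, $X=\Psi\eta$ and $Y=BX+\varepsilon$. Here $B=\operatorname{diag}(B_1,\dots,B_T)$, and $\Psi$ is block lower-triangular with blocks $\psi_{n,n}=I$ and $\psi_{n,i}=D_n\cdots D_{i+1}$ for $i<n$.

### 2.2 The Adversary's Problem

The adversary replaces $\varepsilon$ by $\varepsilon+\Delta$. For a budget $\delta>0$, the uncertainty region $\mathcal D_\delta$ consists of the joint laws $\pi$ of $(\eta,\varepsilon,\Delta)$ under which $(\eta,\varepsilon)\sim\mathbb P_0$ and the following hold:

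(i) *Wasserstein budget:* $\mathbb E_\pi\|\Delta\|^2\le\delta$.

(ii) *Martingale constraint:* $\mathbb E_\pi[(\eta_n,\varepsilon_n,\Delta_n)\mid\mathcal F_{n-1}]=0$ for all $n$, where $\mathcal F_n=\sigma(\eta_i,\varepsilon_i,\Delta_i:i\le n)$ and $\mathcal F_0$ is trivial.

A causal linear estimator is a block lower-triangular matrix $\phi$ with blocks $\phi_{n,i}\in\mathbb R^{m\times d}$. Given $\phi$, the adversary solves
$$
V(\phi):=\sup_{\pi\in\mathcal D_\delta}f(\phi,\pi),\qquad f(\phi,\pi):=\mathbb E_\pi\|X-\phi(Y+\Delta)\|^2. \tag{1}
$$

With $A:=\Psi-\phi B\Psi$, the estimation error in (1) equals $A\eta-\phi(\varepsilon+\Delta)$. Write $A_{\bullet i}$ and $\phi_{\bullet i}$ for the $i$-th block columns, and define
$$
c_i:=\phi_{\bullet i}^\top\phi_{\bullet i},\qquad a_i:=A_{\bullet i}^\top\phi_{\bullet i},\qquad b_i:=c_i\varepsilon_i-a_i^\top\eta_i,\qquad c:=\operatorname{diag}(c_1,\dots,c_T).
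$$

**Remark 1.** Problem (1) is problem (15) of Lotidis et al. (2023), whose coupling is the law of $((\eta,\varepsilon),(\eta,\varepsilon+\Delta))$. The matrices $c_i$ and $a_i$ are their $c_i(\phi)$ and $a_i(\phi)$. The condition $\delta>0$ is implicit in their theorem; for $\delta=0$, only $\Delta=0$ is feasible. ♦

## 3 MARTINGALE DRO WITHOUT DUALITY

We first separate the time steps, then bound the error by a function of finitely many real variables, and finally maximize that function.

### 3.1 Role of the Martingale Constraint

**Lemma 1.** *Let $f_0:=\sum_{i}\mathbb E_{\mathbb P_0}\|A_{\bullet i}\eta_i-\phi_{\bullet i}\varepsilon_i\|^2$. For every $\pi\in\mathcal D_\delta$,*
$$
f(\phi,\pi)=f_0+\mathbb E_\pi\big[\Delta^\top c\,\Delta+2b^\top\Delta\big].
$$

*Proof.* The estimation error is the sum of the vectors $e_i:=(A_{\bullet i}\eta_i-\phi_{\bullet i}\varepsilon_i)-\phi_{\bullet i}\Delta_i$. They are square-integrable martingale differences, so $\mathbb E_\pi[e_j^\top e_i]=\mathbb E_\pi\big[e_j^\top\mathbb E_\pi[e_i\mid\mathcal F_{i-1}]\big]=0$ for $j<i$. Hence $f(\phi,\pi)=\sum_i\mathbb E_\pi\|e_i\|^2$, and
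$$
\|e_i\|^2=\|A_{\bullet i}\eta_i-\phi_{\bullet i}\varepsilon_i\|^2+\Delta_i^\top c_i\Delta_i+2b_i^\top\Delta_i .\qquad\blacksquare
$$

### 3.2 A Finite-dimensional Bound

Let $v_1,\dots,v_{dT}$ be an orthonormal eigenbasis of $c$, with eigenvalues $\sigma_1\ge\dots\ge\sigma_{dT}\ge0$. Define
$$
s_k:=\|v_k^\top b\|_{L^2},\qquad q(r):=\sum_k\big(\sigma_kr_k^2+2s_kr_k\big)\quad\text{for } r\in\mathbb R^{dT}.
$$
The function $q$ does not depend on $\pi$, because $b$ is a function of $(\eta,\varepsilon)$.

**Proposition 1.** *For $\pi\in\mathcal D_\delta$, let $r_k:=\|v_k^\top\Delta\|_{L^2}$. Then $\|r\|^2\le\delta$ and*
$$
f(\phi,\pi)\le f_0+q(r), \tag{2}
$$
*with equality if each $v_k^\top\Delta$ is a nonnegative constant times $v_k^\top b$.*

*Proof.* We have $\|r\|^2=\mathbb E_\pi\|\Delta\|^2\le\delta$. In the eigenbasis, Lemma 1 reads
$$
f(\phi,\pi)=f_0+\sum_k\Big(\sigma_kr_k^2+2\,\mathbb E_\pi\big[(v_k^\top b)(v_k^\top\Delta)\big]\Big). \tag{3}
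$$
By Cauchy–Schwarz, the $k$-th expectation is at most $s_kr_k$, with equality in the stated case. ■

### 3.3 Deriving the Worst-case Distribution

**Theorem 1** (Lotidis et al., 2023). *Let $\phi\ne0$. There is $\tilde\lambda>\sigma_1>0$ such that the supremum in (1) is attained by the law $\tilde\pi$ of $(\eta,\varepsilon,\tilde\Delta)$, where*
$$
\tilde\Delta_i=\begin{cases}(c_i-\tilde\lambda I)^{-1}\big(-c_i\varepsilon_i+a_i^\top\eta_i\big), & c_i\neq0,\\[2pt] 0,& c_i=0.\end{cases} \tag{4}
$$
*Moreover, $\mathbb E\|\tilde\Delta\|^2=\delta$.*

*Proof.* Let $t$ maximize $q$ over the compact ball $\{r\in\mathbb R^{dT}:\|r\|^2\le\delta\}$. Replacing $t_k$ by $|t_k|$ does not decrease $q$, so we may take every $t_k\ge0$. By Lagrange's rule, $\nabla q(t)=2\tilde\lambda t$ for some real $\tilde\lambda$, with $\tilde\lambda=0$ if $t$ is an interior point. That is,
$$
(\tilde\lambda-\sigma_k)\,t_k=s_k\qquad\text{for all }k. \tag{5}
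$$

Since $\phi\neq0$, we have $\sigma_1>0$. The variable $v_1^\top b$ is $\sigma_1v_1^\top\varepsilon$ plus a linear function of $\eta$. Independence and the full-rank assumption therefore give
$$
s_1\ge\sigma_1\|v_1^\top\varepsilon\|_{L^2}=\sigma_1\|v_1^\top(Y-BX)\|_{L^2}>0 .
$$
As $t_1\ge0$, equation (5) for $k=1$ forces $\tilde\lambda>\sigma_1$. In particular $\tilde\lambda\neq0$, so $\|t\|^2=\delta$.

We can now set $\tilde\Delta:=(\tilde\lambda I-c)^{-1}b$. This is (4), because $c$ is block diagonal and $c_i=0$ implies $\phi_{\bullet i}=0$, hence $b_i=0$. Each $\tilde\Delta_i$ is linear in $(\eta_i,\varepsilon_i)$, so the triples $(\eta_i,\varepsilon_i,\tilde\Delta_i)$ are independent and centered, and the martingale constraint holds. Each coordinate
$$
v_k^\top\tilde\Delta=\frac{v_k^\top b}{\tilde\lambda-\sigma_k}
$$
is a positive multiple of $v_k^\top b$, and by (5) its $L^2$ norm is $t_k$. Thus $\mathbb E\|\tilde\Delta\|^2=\delta$ and $\tilde\pi\in\mathcal D_\delta$. By Proposition 1 and the maximality of $t$,
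$$
f(\phi,\tilde\pi)=f_0+q(t)\ge f(\phi,\pi)\qquad\text{for all }\pi\in\mathcal D_\delta.\qquad\blacksquare
$$

**Remark 2.** The rank assumption was used only to obtain $s_1>0$. Without it, the value $f_0+q(t)$ is still attained. Choose each $v_k$ within a single time block. Set $v_k^\top\Delta=(t_k/s_k)\,v_k^\top b$ if $s_k>0$, and otherwise let $v_k^\top\Delta=\pm t_k$, with a fair sign independent of everything else. The triples remain independent and centered, and (3) equals $f_0+q(t)$. ♦

### 3.4 Uniqueness and Strong Duality

The proof applies to every nonnegative maximizer of $q$, so it also describes every worst case.

**Corollary 1.** *Let $\phi\neq0$. Then $\tilde\pi$ is the only optimal law in (1), and $\tilde\lambda$ is the greatest solution of $\mathbb E\|(\lambda I-c)^{-1}b\|^2=\delta$. If $\mathbb P_0$ is Gaussian, then so is the optimal law.*

*Sketch of Proof.* An optimal law must maximize $q$ and make every Cauchy–Schwarz inequality tight. Appendix A.1 gives the details. ■

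To state the duality result, write $z_i=(\eta_i,\varepsilon_i,\Delta_i)$. For $\lambda\ge0$ and Lipschitz maps $g_1,\dots,g_T$ with values in $\mathbb R^{m+2d}$, where $g_1$ is a constant, let
$$
h_{\lambda,g}(\Delta):=\Delta^\top(c-\lambda I)\Delta+2b^\top\Delta+\sum_{i=1}^T g_i(z_1,\dots,z_{i-1})^\top z_i .
$$
The following is equation (A.25) of Lotidis et al. (2023), with their three multipliers at time $i$ collected in $g_i$.

**Corollary 2.** *For $\phi\ne0$,*
$$
V(\phi)-f_0=\min_{\lambda\ge0,\;g}\Big\{\lambda\delta+\mathbb E_{\mathbb P_0}\Big[\sup_{\Delta\in\mathbb R^{dT}}h_{\lambda,g}(\Delta)\Big]\Big\}, \tag{6}
$$
*and the minimum is attained at $\lambda=\tilde\lambda$, $g=0$.*

*Sketch of Proof.* Substituting $\tilde\Delta$ bounds the dual objective from below, and (5) gives equality at $(\tilde\lambda,0)$. Appendix A.2 gives the details. ■

## 4 COMPARISON OF THE PROOFS

The table lists the steps of the original proof, with their original numbering, and what takes their place here.

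| Step in Lotidis et al. (2023) | In this paper |
|---|---|
| Cancellation of cross terms (Lemma 1, Proposition 1) | Same idea, applied once to the stacked error |
| Dual problem with functional multipliers, integrability, measurability and weak duality, (A.7)–(A.11) | Replaced by Cauchy–Schwarz |
| Diagonalization and nondegeneracy, (A.12) and Claim 1 | Kept, with nondegeneracy checked for one eigenvector |
| Guessed family of perturbations, and existence of a multiplier from the limits of its cost, (A.13)–(A.15) and (A.18)–(A.20) | Replaced by the first-order condition (5) |
| Solution of the inner dual maximization and matching of the two values, (A.21)–(A.25) | Not needed |

One could shorten the original argument by dropping its functional multipliers, which vanish at the optimum. This gives the standard trust-region argument (Moré and Sorensen, 1983), carried out for random vectors. That argument still has two separate tasks. It must find a multiplier above $\sigma_1$ whose perturbation exhausts the budget, and it must certify that this stationary point of a nonconvex problem is a global maximum.

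Proposition 1 removes both tasks. The point $t$ is a global maximizer by definition, and the multiplier comes with it. The inequality $\tilde\lambda>\sigma_1$, which is the second-order condition in the trust-region argument, follows from the signs in the single scalar equation $(\tilde\lambda-\sigma_1)t_1=s_1$.

## 5 CONCLUDING REMARKS

We derived the worst-case distribution for martingale-constrained Wasserstein estimation from orthogonality of martingale differences, Cauchy–Schwarz in an eigenbasis, and Lagrange's rule on a ball. The derivation also explains why the worst case is adapted. In each eigendirection, the adversary does best by aligning its perturbation with the corresponding coordinate of $b$, and the block $b_i$ involves only the noise at time $i$.

## A DEFERRED PROOFS

Throughout, $t$, $\tilde\lambda$ and $\tilde\Delta$ are as in the proof of Theorem 1, so that $V(\phi)=f_0+q(t)$.

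### A.1 Proof of Corollary 1

*Proof.* Since $s_1>0$, the function
$$
G(\lambda):=\mathbb E\|(\lambda I-c)^{-1}b\|^2=\sum_k\frac{s_k^2}{(\lambda-\sigma_k)^2}
$$
is strictly decreasing on $(\sigma_1,\infty)$. Hence $\tilde\lambda$ is the only solution of $G(\lambda)=\delta$ in this interval, and so it is the greatest solution.

Let $\pi$ be optimal, and let $r$ be as in Proposition 1. Then
$$
f_0+q(t)=f(\phi,\pi)\le f_0+q(r)\le f_0+q(t),
$$
so $r$ is a nonnegative maximizer of $q$ and (2) is tight. The first two paragraphs of the proof of Theorem 1, applied to $r$, give $\lambda>\sigma_1$ with $r_k=s_k/(\lambda-\sigma_k)$ and $\|r\|^2=\delta$. Thus $G(\lambda)=\delta$, so $\lambda=\tilde\lambda$ and $r=t$.

Tightness of (2) now gives $\mathbb E_\pi[(v_k^\top b)(v_k^\top\Delta)]=s_kt_k$ for every $k$. By (5),
$$
\mathbb E_\pi\bigg[\Big(v_k^\top\Delta-\frac{v_k^\top b}{\tilde\lambda-\sigma_k}\Big)^2\bigg]=t_k^2-2t_k^2+t_k^2=0 .
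$$
Therefore $\Delta=(\tilde\lambda I-c)^{-1}b$ almost surely under $\pi$, which means $\pi=\tilde\pi$. Finally, $\tilde\pi$ is a linear image of $\mathbb P_0$, so it is Gaussian whenever $\mathbb P_0$ is. ■

### A.2 Proof of Corollary 2

*Proof.* Fix $\lambda\ge0$ and $g$. The function $\sup_\Delta h_{\lambda,g}(\Delta)$ is a supremum of continuous functions of $(\eta,\varepsilon)$, so it is measurable. It is bounded below by $h_{\lambda,g}(\tilde\Delta)$.

Under $\tilde\pi$, each $g_i(z_1,\dots,z_{i-1})$ is square-integrable and independent of the centered vector $z_i$. The terms involving $g$ are therefore integrable with mean zero. Lemma 1 and $\mathbb E\|\tilde\Delta\|^2=\delta$ give
$$
\lambda\delta+\mathbb E\Big[\sup_\Delta h_{\lambda,g}(\Delta)\Big]\ge\lambda\delta+\mathbb E\big[h_{\lambda,g}(\tilde\Delta)\big]=V(\phi)-f_0 .
$$

For $\lambda=\tilde\lambda$ and $g=0$, maximizing in each eigendirection gives
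$$
\sup_\Delta h_{\tilde\lambda,0}(\Delta)=\sum_k\frac{(v_k^\top b)^2}{\tilde\lambda-\sigma_k}.
$$
By (5), this has mean $\sum_ks_kt_k$. Using $\|t\|^2=\delta$ and (5) once more, the objective in (6) equals
$$
\sum_k\big(\tilde\lambda t_k^2+s_kt_k\big)=\sum_k\big(\sigma_kt_k^2+2s_kt_k\big)=q(t)=V(\phi)-f_0 .\qquad\blacksquare
$$
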